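# The Price of Data Heterogeneity in Decentralized Bayesian Learning on Any Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how the network and the heterogeneity of the data jointly determine the number of communication rounds needed to sample a smooth posterior under a log-Sobolev inequality. Heterogeneity is described by a matrix $\Gamma$ that bounds the correlations between the agents' gradient increments. Let $\sigma(o,r)$ be the relative error of the best linear prediction of the global increment from the agents within distance $r$ of agent $o$, and let $\Phi=\min_o\sum_r\sigma(o,r)$. We give a multiscale gradient tracking Langevin algorithm that uses $\tilde O(D+d\kappa\Phi)$ rounds, with polylogarithmic dependence on the accuracy. Here $D$ is the diameter, $\kappa$ the condition number and $d$ the dimension. Conversely, for every graph and every $\Gamma$, any algorithm making polynomially many gradient queries needs $\tilde\Omega(D+\kappa\Phi)$ rounds, even with unbounded messages. The lower bound already holds in polylogarithmic dimension, where the two bounds match up to logarithmic factors.

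**Keywords:** decentralized learning, data heterogeneity, gradient tracking, Langevin algorithm, lower bounds

## 1. Introduction

When data are held by many devices and cannot be pooled, Bayesian inference has to proceed through messages between neighbors. Two things slow it down. Information needs many rounds to cross a large network, and nearby data may be a poor guide to the data elsewhere.

Bhar et al. (2025) address both difficulties by adding gradient tracking to the decentralized unadjusted Langevin algorithm (ULA). Their method, GT-DULA, assumes only Lipschitz gradients and a log-Sobolev inequality (LSI). Their experiments use randomly split data and label-skewed data, but their bounds see heterogeneity only through Lipschitz constants. This leaves a basic question: *given a network and a pattern of heterogeneity on it, how many rounds does a posterior sample cost?* We answer it up to a factor of the dimension and logarithms.

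### 1.1. Related Work

Decentralized Langevin algorithms were analyzed by Parayil et al. (2020) and Gürbüzbalaban et al. (2021). Liang et al. (2026) reduce the rounds of sampling with a central server. Under an LSI, the best bounds we know for a general graph come from running a centralized sampler over a spanning tree. The parallel sampler of Anari et al. (2024) then takes $\tilde O(\kappa D)$ rounds. The sampler of Guo et al. (2026) loses a subpolynomial factor and needs only vector messages. Zhou and Suzuki (2026) prove an $\Omega(\kappa)$ lower bound for $d\gtrsim\log^2\kappa$, which counts queries and not rounds.

In optimization, the standard lower bounds multiply a conditioning term by a network term (Scaman et al., 2017; Bai et al., 2024). This persists when the local Hessians are similar (Tian et al., 2022). Neglia et al. (2020), Vogels et al. (2022) and Tyurin and Richtárik (2024) show that topology can matter less when agents have statistically alike data. Dandi et al. (2022) and Le Bars et al. (2023) adapt mixing weights to heterogeneity.

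Our algorithm borrows gradient-corrected surrogate likelihoods (Jordan et al., 2019), multiple time steps (Tuckerman et al., 1992), nested acceptance tests (Lykkegaard et al., 2023), rejection sampling of paths (Beskos and Roberts, 2005; Chen et al., 2026) and kriging weights (Matheron, 1963). Our lower bound builds on chain functions (Carmon et al., 2020; Yue et al., 2023). It also uses the link between the Polyak–Łojasiewicz (PL) inequality and the LSI found by Chewi and Stromme (2024).

### 1.2. Contribution

We identify one quantity, $\Phi$, that governs the round complexity for every graph and every correlation structure. It always satisfies $\Phi\le D$ and can be far smaller.

The upper bound needs no convexity and no bound on the differences between local gradients. The network affects only the running time of the algorithm, and causes no bias floor. The lower bound covers all randomized gradient-based algorithms. Its main ingredient is a potential that acts as a binary counter and forces the network to gather information at every distance scale.

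The bounds differ by a factor $d$ and logarithms. The factor drops to $\sqrt d$ under either of two additional hypotheses. We do not determine the optimal dependence on $d$.

## 2. Problem Formulation

There are $n\ge2$ agents on a graph of diameter $D$. We write $B(o,r)$ for the set of agents within distance $r$ of $o$. Agent $i$ has a potential $U_i:\mathbb R^d\to\mathbb R$, its negative log-likelihood plus a share of the negative log-prior. The target is
$$\pi\propto e^{-U},\qquad U=\sum_iU_i .$$
An *instance* is a possibly random tuple $(U_1,\dots,U_n)$.

Raw data are not shared, so $U_i$ is accessed only through value and gradient queries made by agent $i$. Agents compute at times $0,1,\dots,R$. Between consecutive times there is one *round*, in which neighbors exchange arbitrary messages. At the end every agent outputs a point. The *error* is
$$\max_i\ \mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\text{output}_i\mid U_1,\dots,U_n),\ \pi\big).$$

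Heterogeneity is described by a positive semidefinite $n\times n$ matrix $\Gamma$ with $\mathbf 1^\top\Gamma\mathbf 1=1$, through Assumption 4 below. Put $\|\lambda\|_\Gamma^2=\lambda^\top\Gamma\lambda$ and
$$\sigma(B)=\min_{\operatorname{supp}\lambda\subseteq B}\|\mathbf 1-\lambda\|_\Gamma,\qquad \Phi(o)=\sum_{r\ge0}\sigma(B(o,r)),\qquad \Phi=\min_o\Phi(o).\tag{1}$$
For $g\sim\mathcal N(0,\Gamma)$, the number $\sigma(B)\in[0,1]$ is the standard deviation of $\sum_ig_i$ given $(g_i)_{i\in B}$. It vanishes when $B$ contains all agents, so $\Phi\le D$.

Let $r_\ell(o)$ be the least $r$ with $\sigma(B(o,r))\le2^{-\ell}$. For $\sigma\in[0,1]$, the sum of all $2^{-\ell}<\sigma$ with $\ell\ge1$ lies in $[\sigma,2\sigma]$. Hence
$$\Phi(o)\le\sum_{\ell\ge1}2^{-\ell}r_\ell(o)\le2\Phi(o).\tag{2}$$

## 3. Methodology

GT-DULA maintains one tracker of the global gradient at each agent. We use one tracker per distance scale, and refresh the distant ones rarely.

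Choose as root an agent $o$ minimizing $\Phi(o)$, and fix a number of levels $J$. Let $\lambda^{(0)}=0$ and $\lambda^{(J)}=\mathbf 1$. For $0<\ell<J$, let $\lambda^{(\ell)}$ attain $\sigma(B(o,r_\ell(o)))$. Define
$$G_\ell=\sum_i\big(\lambda_i^{(\ell)}-\lambda_i^{(\ell-1)}\big)\nabla U_i .$$
Then
$$\sum_{\ell=1}^JG_\ell=\nabla U,\qquad \|\lambda^{(\ell)}-\lambda^{(\ell-1)}\|_\Gamma\le3\cdot2^{-\ell}.\tag{3}$$
Using a breadth-first tree, the root can evaluate $G_\ell$ on a list of points in $2r_\ell(o)$ rounds if $\ell<J$, and in $2D$ rounds if $\ell=J$.

Fix an epoch length $T$, window lengths $h_\ell=2^{\ell-J}T$, and a constant step size $\alpha$ dividing $h_0$. The routine $\mathrm{Path}(\ell,x,c)$ returns points $x_0=x,\dots,x_{h_\ell/\alpha}$ together with drifts $b_k$. For $\ell=0$ it takes $b_k=c$ and
$$x_{k+1}=x_k-\alpha b_k+\sqrt{2\alpha}\,\xi_k,\qquad\xi_k\sim\mathcal N(0,I).\tag{4}$$
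For $\ell\ge1$ it proceeds as follows.

1. **Track.** Set $c'=c+G_\ell(x)$.
2. **Draft.** Run $\mathrm{Path}(\ell-1,\cdot,c')$ from $x$, and again from the resulting endpoint. Concatenate the two outputs into $(x_k,b_k)$.
3. **Correct.** Evaluate $G_\ell$ along the draft and set
$$e_k=\big(G_\ell(x_k)-G_\ell(x)\big)\,\mathbb 1\Big\{\alpha\sum_{j\le k}\|G_\ell(x_j)-G_\ell(x)\|^2\le\Lambda^{-4}\Big\},\tag{5}$$
$$W=\frac1{4\alpha}\sum_k\Big(\|x_{k+1}-x_k+\alpha b_k\|^2-\|x_{k+1}-x_k+\alpha(b_k+e_k)\|^2\Big).$$
4. **Test.** With probability $\min\{1,e^{W-1/\Lambda}\}$, return the points with drifts $b_k+e_k$. Otherwise go back to step 2.

Here $\Lambda$ is a logarithmic parameter fixed below. The algorithm starts from $\mathcal N(0,I/(2L))$ and runs $\lceil\log_2\Delta\rceil+1$ epochs, with $L$ and $\Delta$ as in Assumption 1. Each epoch replaces $x$ by the endpoint of $\mathrm{Path}(J,x,0)$. The root then broadcasts $x$, so consensus is exact.

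The cutoff in (5) keeps rejections rare. Far from equilibrium it may leave a stale gradient uncorrected. We show that the chain still approaches $\pi$, after which the cutoff is almost never reached.

## 4. Theoretical Results

Below, $C$ and $c$ are positive universal constants, and $\kappa=L/\rho\ge1$. The agents know the graph, $\Gamma$, $L$, $\rho$ and $\Delta$. Assumptions 1 and 3 hold almost surely.

**Assumption 1** *Each $U_i$ is $C^1$. The sum $U$ is $C^2$, with $\|\nabla^2U\|\le L$ and $2\|\nabla U(0)\|^2/\rho+6\kappa d\le\Delta$.*

**Assumption 2** *The graph is undirected and connected.*

**Assumption 3** *For all smooth $f$, $\mathrm{Ent}_\pi(f^2)\le\frac2\rho\int\|\nabla f\|^2d\pi$.*

**Assumption 4** *For each fixed $\lambda\in\mathbb R^n$, $x,y\in\mathbb R^d$ and $s\ge0$, with probability at least $1-e^{-s^2/8}$,*
$$\Big\|\sum_i\lambda_i\big(\nabla U_i(x)-\nabla U_i(y)\big)\Big\|\le(2+s)\,L\,\|\lambda\|_\Gamma\,\|x-y\|.\tag{6}$$

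Assumption 4 excludes no problem with Lipschitz local gradients. If $\nabla U_i$ is $L_i$-Lipschitz and $L=\sum_iL_i$, it holds with $\Gamma=\mathrm{diag}(L_i/L)$ by Cauchy–Schwarz. More information about the data gives a better $\Gamma$, as Section 5 shows.

**Condition 1** *Given $\varepsilon\in(0,1/2)$, set*
$$\Lambda=C_0\log\frac\Delta\varepsilon,\quad T=\frac\Lambda\rho,\quad\delta_\ell=C_1L\sqrt{d\Lambda}\,2^{-\ell},\quad\bar\omega=10^3d\Lambda,\quad\gamma^2=\frac1{6\bar\omega\Lambda^4}.$$
*Let $J$ be the least positive integer with $\delta_JT\le\gamma$. Let $\alpha$ be the largest number $2^{-k}h_0$, $k\ge0$, with $2(J+1)L^2\alpha\bar\omega T\le\varepsilon^2/16$. The universal constants are chosen large, first $C_1$ and then $C_0$.*

### 4.1. Convergence of the posterior

**Theorem 1** *Under Assumptions 1–4 and Condition 1, the algorithm has error at most $\varepsilon$. Its expected number of rounds is at most*
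$$C\big(D\log\Delta+d\,\kappa\,\Phi\,\Lambda^5\big).\tag{7}$$
*Each agent makes at most $Cd\kappa^2\Lambda^6/\varepsilon^2$ gradient queries in expectation.*

The bound has a simple reading. The part of $U$ that cannot be predicted within distance $r$ has curvature about $L\sigma(B(o,r))$. It has to be refreshed about $\kappa\sigma(B(o,r))$ times, and each refresh crosses from distance $r$ to distance $r+1$.

**Corollary 2** *In the setting of Theorem 1:*

*(i) If each round allows only one vector per link and direction, and one gradient per agent, then (7) increases by at most $Cd\kappa^2\Lambda^6/\varepsilon^2$.*

*(ii) If, for each $\lambda$ and $s$, (6) holds with the stated probability for all $x,y$ simultaneously, then $d$ in (7) can be replaced by $\sqrt d$.*

*(iii) Suppose Assumption 4 holds conditionally on $U$. Suppose the root has a starting point that, given $U$, is independent of $(U_i)$ and has law at most $e^{d\Lambda}\pi$. Then $C(D+\sqrt d\,\kappa\Phi\Lambda^4)$ expected rounds suffice.*

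Up to logarithms, the extra term in (i) is the usual iteration count of centralized ULA (Vempala and Wibisono, 2019). With short messages, the network cost is therefore added to the centralized cost.

### 4.2. A lower bound for every network

**Theorem 3** *Fix a connected graph, a matrix $\Gamma$, numbers $L\ge\rho>0$ and a budget $Q\ge1$. Let $d\ge C\log(2\kappa)\log(2n\kappa Q)$ and $\Delta\ge Cd\kappa^4$. Suppose a randomized algorithm always uses at most $R$ rounds and $Q$ queries, and has error at most $1/3$ on every instance satisfying Assumptions 1–4. Then*
$$R\ \ge\ \max\left\{D,\ \frac{c\,\kappa\,\Phi}{\log^6(2\kappa)\sqrt{\log(2n\kappa Q)}}\right\}.\tag{8}$$
*This holds with shared randomness and unbounded messages. It also holds if the instances must satisfy (6) conditionally on $U$ and for all $x,y$ simultaneously.*

### 4.3. Comparison with earlier bounds and discussion

| Method | Rounds |
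|---|---|
| GT-DULA, as stated by Bhar et al. (2025), for KL error $\epsilon$ of the network average | $O(n^3\epsilon^{-1}\log(1/\epsilon))$ |
| Anari et al. (2024) over a spanning tree | $\tilde O(\kappa D)$ |
| Theorem 1 | $\tilde O(D+d\kappa\Phi)$ |
| Corollary 2(ii), (iii) | $\tilde O(D+\sqrt d\,\kappa\Phi)$ |
| Any algorithm with polynomially many queries | $\tilde\Omega(D+\kappa\Phi)$ |

Take $\varepsilon=1/10$ and stop our algorithm at ten times its expected rounds or queries. Its error is then below $1/3$, so it belongs to the class covered by Theorem 3. Suppose $d$ is polylogarithmic in $n\kappa$ and at least $C\log^2(2n\kappa)$, and $\Delta\ge Cd\kappa^4$ is polynomial. Then the round complexity with polynomially many queries is
$$\tilde\Theta(D+\kappa\Phi).$$

When $d\Phi>D$, the bound $\tilde O(\kappa D)$ is better than (7). Our algorithm also uses full local gradients, a spanning tree and knowledge of $\Gamma$, whereas GT-DULA allows mini-batches and uses gossip.

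## 5. Examples

The examples below are computed analytically.

### 5.1. Randomly split data

Take any $N$ data points whose potentials have $(L/N)$-Lipschitz gradients. Deal them uniformly at random, giving $Nw_i\ge1$ to agent $i$. By Lemma 8, Assumption 4 holds with
$$\Gamma=ww^\top+\big(\mathrm{diag}(w)-ww^\top\big)/N.\tag{9}$$
If $B$ holds $V$ points, constant weights on $B$ are optimal. They give $\sigma(B)^2=v/(1+v)$, where $v=1/V-1/N$.

With $M$ points per agent, $\Phi$ is of order $\sqrt{n/M}$ on a ring, $\log n/\sqrt M$ on a two-dimensional torus, and $1/\sqrt M$ on a three-dimensional torus. On these tori the diameter no longer multiplies $\kappa$.

### 5.2. Label skew

Take $K\ge4$ classes with $(L/K)$-smooth potentials. Each class is shared equally by $n/K$ agents, and each agent holds one class. Let $P_{ik}$ be agent $i$'s share of class $k$. By Cauchy–Schwarz, (6) always holds with $\Gamma=PP^\top/K$. Here $\sigma(B)^2$ is the fraction of classes absent from $B$.

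On a ring, $\Phi\asymp n$ if the classes occupy contiguous arcs, and $\Phi\asymp K$ if they alternate cyclically. The two arrangements have the same graph and the same collection of local datasets.

### 5.3. Long-range correlation

On a ring of $n=2^p$ agents, let $\Gamma$ be proportional to the covariance of
$$g_i=\xi+\sum_{q=0}^p2^{-aq/2}\xi_{q,\lceil i/2^q\rceil},\qquad0<a<1,$$
where all the $\xi$'s are independent standard Gaussians. Averaging over a dyadic block inside the ball gives $\sigma(B(o,r))\lesssim(1+r)^{-a/2}$.

For the converse, cover the ball by two blocks of size $2^q\asymp1+r$, with $2^q\le n/4$. Reveal the two sums $\xi+2^{-aq/2}\xi_{q,\cdot}$ and all other block variables. The conditional variance of $\xi$ is still $(1+2\cdot2^{aq})^{-1}$. Hence $\Phi\asymp_a n^{1-a/2}$, and every exponent between $1/2$ and $1$ occurs.

## 6. Conclusions

The cost of decentralized posterior sampling is governed by how quickly the global gradient becomes predictable from growing neighborhoods. Tracking at all distance scales attains this cost on every network, up to a factor $d$ and logarithms. The optimal dependence on $d$ and adaptation to an unknown $\Gamma$ remain open.

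# Appendix

## Proof of Theorem 1

Put $E_*=d\Lambda$ and $\bar E=\max\{\Delta,E_*\}$. For large $C_0$, Condition 1 gives
$$2^J\le Cd\kappa\Lambda^4,\qquad J\le\Lambda,\qquad T/\alpha\le Cd\kappa^2\Lambda^4/\varepsilon^2\le e^\Lambda,\qquad\bar E\le e^{\Lambda/4}.\tag{10}$$
It also gives $\delta_\ell h_\ell\le\gamma$ and $L\alpha\le\gamma$. Call a law $\mu$ *$E$-warm* if $\mu\le e^E\pi$.

**Step 1: the tests are almost exact.** Fix the potentials. By induction, the drift $b_k$ returned by $\mathrm{Path}(\ell,x,c)$ is a deterministic function of $x_0,\dots,x_k$. Let $\mathsf Q_\ell$ be the law of (4) with these drifts. Let $\tilde{\mathsf Q}_\ell$ be the law of a draft whose two halves follow $\mathsf Q_{\ell-1}$ exactly. Then $e^W=d\mathsf Q_\ell/d\tilde{\mathsf Q}_\ell$.

Under $\mathsf Q_\ell$,
$$W=-\sqrt{\alpha/2}\sum_k\langle e_k,\xi_k\rangle+\frac\alpha4\sum_k\|e_k\|^2,\qquad\alpha\sum_k\|e_k\|^2\le\Lambda^{-4}.$$
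The $e_k$ are predictable, so the exponential martingale inequality gives $\mathsf Q_\ell(W>1/\Lambda)\le\eta:=e^{-\Lambda^2/4}$.

Let $\eta_\ell$ be the supremum over inputs of the TV distance between the output of $\mathrm{Path}(\ell,\cdot,\cdot)$ and $\mathsf Q_\ell$. Then $\eta_0=0$. Let $\nu$ be the sub-probability law of the path accepted in one attempt. For an exact draft, $e^{1/\Lambda}\nu=\min\{e^{1/\Lambda}\tilde{\mathsf Q}_\ell,\mathsf Q_\ell\}$. The actual draft is within $2\eta_{\ell-1}$ of an exact one, so
$$\|e^{1/\Lambda}\nu-\mathsf Q_\ell\|_1\le\eta+5\eta_{\ell-1}.$$
Normalizing gives $\eta_\ell\le\eta+5\eta_{\ell-1}\le6^\ell\eta\le e^{-\Lambda}$. The same display shows that each attempt succeeds with probability at least $1-2/\Lambda$.

**Step 2: cost.** In expectation, an epoch contains at most $(2/(1-2/\Lambda))^{J-\ell}\le C2^{J-\ell}$ calls at level $\ell$. Each call evaluates $G_\ell$ on $O(1)$ lists of at most $h_\ell/\alpha$ points, again in expectation. By (2), an epoch takes at most $C(D+2^J\Phi)$ rounds and $CJT/\alpha$ queries per agent. With (10), this proves both cost bounds.

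**Step 3: displacements at stationarity.** Let $\mathsf P_\mu$ be the law on $[0,T]$ of
$$dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dB_t,\qquad X_0\sim\mu .$$
Under $\mathsf P_\pi$, the reversed path solves the same equation with a Brownian motion $B'$. Subtracting the two equations, as in Lyons and Zheng (1988), gives
$$\sqrt2\,(X_t-X_s)=(B_t-B_s)-(B'_{T-s}-B'_{T-t}).$$
For an interval $I$ of length $h$, put $\omega_I=h^{-1}\sup_{t\in I}\|X_t-X_{\min I}\|^2$. Then $\omega_I\le Z_I+Z_I'$, where $hZ_I$ and $hZ'_I$ are the squared oscillations of $B$ and $B'$ on the corresponding intervals. Doob's $L^2$ inequality gives
$$\mathbb Ee^{Z_I/32}\le\mathbb E\sup_{t\le1}e^{\|B_t\|^2/8}\le4(4/3)^{d/2}\le e^{2d}.\tag{11}$$

Partition $[0,T]$ into windows of length $h$ and set
$$Y_h=\sum_I\omega_I\mathbb 1\{\omega_I>2\bar\omega\},\qquad Y=\max_{h\in\{\alpha,h_1,\dots,h_J\}}Y_h .$$
We have $Y_h\le2S+2S'$, where $S=\sum_IZ_I\mathbb 1\{Z_I>\bar\omega\}$ and $S'$ is defined likewise. The at most $e^\Lambda$ terms of $S$ are independent, so
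$$\mathbb Ee^{S/64}\le(1+e^{2d-\bar\omega/64})^{e^\Lambda}\le2.$$
The same holds for $S'$. Markov's inequality, and a union bound in (11), now yield
$$\mathsf P_\pi(Y\ge u)\le4(J+1)e^{-u/256},\qquad\mathsf P_\pi(Y>0)\le e^{-10E_*}.\tag{12}$$

By Lemma 4, $\pi(\|x\|\le\sqrt{d/L})\ge e^{-\Delta}/2$. The LSI bounds each tail of $\|x\|$ at distance $t$ from its mean by $e^{-\rho t^2/2}$ (Herbst's argument; Bakry et al., 2014). Hence $\mathbb E_\pi\|x\|\le C\sqrt{\Delta/\rho}$. Combining the upper tail with (11) for $I=[0,T]$, we find $r_*=C\sqrt{T\bar E}$ such that
$$\mathsf P_\pi\Big(\sup_{t\le T}\|X_t\|\ge r_*\Big)\le e^{-5\bar E}.\tag{13}$$

**Step 4: the drift error.** Since $r_*/\sqrt\alpha\le e^{2\Lambda}$, Lemma 5 and (3) apply. With probability at least $1-2Je^{-\Lambda}$, for every $\ell$,
$$\|G_\ell(x)-G_\ell(y)\|\le\delta_\ell\big(\|x-y\|+\sqrt\alpha\big)\quad\text{whenever }\|x\|,\|y\|\le r_*.\tag{14}$$
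Fix potentials satisfying (14).

Let $\mathsf Q_\mu$ be the law of an ideal epoch started from $\mu$, interpolated by $dX_t=-b_k\,dt+\sqrt2\,dB_t$ on $[k\alpha,(k+1)\alpha)$. The error $v_t=\nabla U(X_t)-b_k$ is a sum of $J+1$ terms. One is $\nabla U(X_t)-\nabla U(X_{k\alpha})$. The term for level $\ell$ is $G_\ell(X_{k\alpha})-G_\ell(X_{\min I})$ if the cutoff (5) has been exceeded in the current level-$\ell$ window $I$, and is zero otherwise.

Until the path leaves the ball of radius $r_*$, the sum in (5) is at most $2\gamma^2(\omega_I+1)$. Exceeding $\Lambda^{-4}=6\gamma^2\bar\omega$ therefore forces $\omega_I>2\bar\omega$, and then the sum is at most $3\gamma^2\omega_I$. So, up to the exit time,
$$\int_0^t\|v_s\|^2ds\le(J+1)\big(2L^2\alpha\bar\omega T+L^2\alpha^2Y+3J\gamma^2Y\big)\le\frac{\varepsilon^2}{16}+10^{-5}Y.\tag{15}$$

For $u>0$, let $\tau$ be the first time this integral reaches $u$ or $\|X_t\|\ge r_*$, capped at $T$. By Girsanov's theorem, $d\mathsf Q_\mu/d\mathsf P_\mu$ on $\mathcal F_\tau$ is the stochastic exponential of a martingale with quadratic variation at most $u/2$. Its second moment is thus at most $e^{u/2}$, and
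$$\mathsf Q_\mu(A)\le e^{u/4}\,\mathsf P_\mu(A)^{1/2}\qquad(A\in\mathcal F_\tau).\tag{16}$$

Under the LSI, the Rényi divergence of order two contracts along the diffusion by the factor $e^{-\rho t}$ (Vempala and Wibisono, 2019). If $\mu$ is $\bar E$-warm, the law $\mu_T$ of $X_T$ under $\mathsf P_\mu$ therefore satisfies
$$\chi^2(\mu_T\|\pi)\le\exp(\bar Ee^{-\Lambda})-1\le e^{-\Lambda/2}.\tag{17}$$

**Step 5: an epoch halves the warmness.** Let $\mu$ be $E$-warm with $E_*\le E\le\bar E$, and take $u=E/4$. By (15), $\tau<T$ requires an exit or $Y\ge10^4E$. Then (12) and (13) give $\mathsf P_\mu(\tau<T)\le2e^{-4E}$, and (16) gives $\mathsf Q_\mu(\tau<T)\le e^{-E}$.

Put $\nu(A)=\mathsf Q_\mu(\tau=T,\ X_T\in A)$. By (16), (17) and Cauchy–Schwarz,
$$\nu(A)\le e^{E/16}\,(2\pi(A))^{1/4}.$$
The set $A=\{d\nu/d\pi>e^{E/2}/2\}$ has $\pi(A)\le2e^{-E/2}$, so $\nu(A)\le\sqrt2e^{-E/16}$. Restrict $\nu$ to $A^c$ and normalize. The result is $(E/2)$-warm, and lies within TV distance $3e^{-\Lambda/16}$ of the endpoint law.

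**Step 6: the last epoch.** Let $\mu$ be $E_*$-warm and take $u=\varepsilon^2/8$. On $\mathcal F_\tau$, the laws $\mathsf Q_\mu$ and $\mathsf P_\mu$ are within $\frac12(e^{u/2}-1)^{1/2}\le\varepsilon/4$. The distance from the endpoint law to $\pi$ is therefore at most
$$\varepsilon/4+\mathsf P_\mu(\tau<T)+e^{-\Lambda/4}.\tag{18}$$
Now $\tau<T$ requires an exit or $Y>0$. Hence $\mathsf P_\mu(\tau<T)\le2e^{-4E_*}$, and (18) is at most $\varepsilon/2$.

The initial law is $\bar E$-warm by Lemma 4. Step 5 reduces the warmness to $E_*$ within $\lceil\log_2\Delta\rceil$ epochs. Adding the errors from Steps 1, 4, 5 and 6 gives at most $\varepsilon/2+C\Lambda e^{-\Lambda/16}\le\varepsilon$. ∎

## Proof of Corollary 2

(i) By pipelining, $G_\ell$ can be evaluated at $p$ points with only $O(p)$ additional rounds. Step 2 bounds the total number of points.

For (ii) and (iii), use $\delta_\ell=C_1L\sqrt\Lambda\,2^{-\ell}$, so that $2^J\le C\sqrt d\,\kappa\Lambda^4$.

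(ii) Inequality (14) follows directly from the hypothesis with $s^2=8\Lambda$. The rest of the proof is unchanged.

(iii) Run a single epoch. The proof of (15) uses (14) only at pairs formed by a grid point and the start of one of its windows. There are at most $Je^\Lambda$ such pairs. Given $U$, the path under $\mathsf P_\mu$ is independent of $(U_i)$. Assumption 4 with $s^2=24\Lambda$ therefore covers all these pairs except with probability $Je^{-2\Lambda}$. Add this to the expectation of $\mathsf P_\mu(\tau<T)$ in (18). ∎

## Proof of Theorem 3

Put $w=\Gamma\mathbf 1$ and $\Sigma=\Gamma-ww^\top$. Then $\Sigma\succeq0$ by Cauchy–Schwarz, and
$$\sum_iw_i=1,\qquad\Sigma\mathbf 1=0,\qquad\|\lambda\|_\Gamma^2=\langle\lambda,w\rangle^2+\|\lambda\|_\Sigma^2.\tag{19}$$

To see that $R\ge D$, take $U_i=w_iL\|x\|^2/2$, and add $\pm10\sqrt L\,x_1$ at one end of a diameter. Both instances are admissible, and their posteriors are at TV distance above $0.99$. If $R<D$, the output at the other end has the same law in both, so one error exceeds $1/3$.

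For the second bound we may assume $R\le\kappa n$. Let $m=\lceil C\log(2n\kappa Q)\rceil$. Let $J$ be the largest positive integer with $C_22^JJ^5\sqrt m\le\kappa$, where $C_2$ is a large constant. If there is none, (8) follows from $R\ge D\ge\Phi$.

**Step 1: a binary counter.** Split $x$ into *registers* $y_1,\dots,y_J,z_0,\dots,z_J\in\mathbb R^m$ and leftover coordinates $x'$. The registers $y_j,z_j$ have level $j$. Put
$$F_{\rm quad}(x)=\sum_{j=1}^J\frac{\|y_j\|^2}{2^{j+1}}+\sum_{j=0}^J\frac{\|z_j\|^2}{2^{j+1}}+\frac{\|x'\|^2}2 .$$

Take a complete binary tree of height $J$. Each node $v$ of height $j$ has an *output key*, assigned to $z_j$. An internal node, with children $v0$ and $v1$, also has a *switch key*, assigned to $y_j$. The keys are independent uniform unit vectors in $\mathbb R^m$.

Order the keys recursively: those of subtree $v0$, the switch key of $v$, those of subtree $v1$, and the output key of $v$. This lists them as $\theta_1,\dots,\theta_K$, with $K\le3\cdot2^J$. If key $k$ has register $x_{[k]}$ and level $j(k)$, set
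$$s_k=2^{j(k)},\qquad u_k(x)=\langle\theta_k,\psi(x_{[k]}/s_k)\rangle,\qquad\psi(z)=\frac z{\sqrt{1+\|z\|^2}}.$$
Write $p_v$ and $q_v$ for the functions $u_k$ belonging to the switch and output keys of $v$.

Fix smooth nondecreasing functions $\chi$ and $\varphi$. Let $\chi=0$ below $0.7$ and $\chi=1$ above $0.8$. Let $\varphi=0$ below $0.6$ and $\varphi(u)=u-0.65$ above $0.7$. Put $A=500$ and $W_j=A2^j(2+5j)$.

For a leaf, let $\Psi_v=A(1+q_v)$. At height $j\ge1$, with $s=2^j$, let
$$\begin{aligned}\Psi_v={}&(1-\chi(p_v))\big[\Psi_{v0}+As\chi(q_{v0})(1+p_v)\big]\\&+\chi(p_v)\big[W_{j-1}+2As+\Psi_{v1}+As\chi(q_{v1})(1+q_v)\big]+As\,\varphi(p_v).\end{aligned}\tag{20}$$
By induction $0\le\Psi_v\le W_j$, and the second bracket is never smaller than the first. With $q=q_{\rm root}=u_K$, define
$$F=F_{\rm quad}-(1-\chi(q))\Psi_{\rm root}-\chi(q)W_J-A2^J\varphi(q).$$
Finishing the left subtree pulls on the switch, which then hands the lower registers to the right subtree. This reuse keeps the dimension small.

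The functions $u_k$, $\chi(u_k)$ and $\varphi(u_k)$ have gradients $O(1/s_k)$ and Hessians $O(1/s_k^2)$, uniformly in $m$. Let $g_j$ and $H_j$ be the suprema of the gradient and Hessian norms of $\Psi_v$ at height $j$. The brackets in (20) enter as a convex combination, so
$$g_j\le g_{j-1}+Cj,\qquad H_j\le H_{j-1}+C(g_{j-1}+j)2^{-j}.$$
The same estimate applies to the last step defining $F$. Hence
$$\|\nabla(F-F_{\rm quad})\|\le CJ^2,\qquad\|\nabla^2F\|\le C.\tag{21}$$

**Step 2: $F$ satisfies a PL inequality.** Define
$$c_{\rm root}=1-\chi(q),\qquad c_{v0}=c_v(1-\chi(p_v)),\qquad c_{v1}=c_v\chi(p_v).$$
Call $v$ *active* at $x$ if $c_v=1$ near $x$. Near such a point, $F=F_{\rm quad}-\Psi_v-\Theta$. Here $\Theta$ depends only on higher-level registers and on $q_v$, and is nondecreasing in $q_v$.

Suppose $\|\nabla F(x)\|<1/20$. We claim that every active node has $q_v>0.9$. We use Lemma 6 as follows. If a register enters $F_{\rm quad}-F$ locally only through $u_k$, with partial derivative at least $As_k$, then $u_k>0.9$.

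This proves the claim for leaves. For an active internal node, argue by induction on the height.

- If $0.7\le p_v\le0.9$, then $\partial\Psi_v/\partial p_v\ge As$, because $\varphi'=1$ and the other contributions are nonnegative. This forces $p_v>0.9$, a contradiction.
- If $p_v<0.7$, then $v0$ is active, so $q_{v0}>0.9$. Again $\partial\Psi_v/\partial p_v\ge As$, a contradiction.
- Hence $p_v>0.9$. Then $v1$ is active, so $q_{v1}>0.9$ and $\partial\Psi_v/\partial q_v=As$. This gives $q_v>0.9$.

If $q<0.7$, the root is active, which contradicts the claim. If $0.7\le q\le0.9$, the derivative of $F_{\rm quad}-F$ in $q$ is at least $A2^J$, which is also impossible. Therefore
$$\|\nabla F\|\ge1/20\quad\text{on }\{q\le0.9\}.\tag{22}$$

On $\{q>0.9\}$, the function $F$ is a constant, plus the quadratic terms of all coordinates other than $z_J$, plus $2^Jh(z_J/2^J)$, where
$$h(z)=\|z\|^2/2-A\langle\theta_K,\psi(z)\rangle .$$
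A critical point of $h$ has the form $t\theta_K$ with $t(1+t^2)^{3/2}=A$. So there is exactly one, $z_*$. It has $t>4$, and hence $q>0.97$. The Hessian eigenvalues there are $1+3At(1+t^2)^{-5/2}$ and $1+At(1+t^2)^{-3/2}$, both at least one.

Moreover, $\nabla h(z)-z$ is bounded. Rotational symmetry reduces the problem to $m=2$, where compactness gives $\|\nabla h(z)\|\ge c\|z-z_*\|$.

Thus the coercive function $F$ has a unique critical point $x_*$, its minimizer. On $\{q>0.9\}$ we get $F-F(x_*)\le C2^J\|\nabla F\|^2$. Elsewhere, (21) and (22) give
$$F-F(x_*)\le2^{J-1}\|\nabla F_{\rm quad}\|^2+CJ2^J\le CJ^42^J\|\nabla F\|^2 .$$
Hence $\|\nabla F\|^2\ge2\mu(F-F(x_*))$ with $\mu=c2^{-J}J^{-4}$. The third derivatives of $h$ are bounded, so $\nabla^2F\succeq\mu I$ and $q>0.9$ on a ball of universal radius about $x_*$.

Set $U=\beta F$ with $\beta=Cd/\mu^2$. By Lemma 7, $\pi$ satisfies the LSI with constant $\beta\mu/10$, and $\pi(q>0.9)\ge0.9$.

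**Step 3: the local potentials.** Expand (20) and collect the occurrences of the $u_k$ outside $\chi$ and $\varphi$. This gives $F=F^0-\mathcal L[\theta]$, where
$$\mathcal L[a](x)=A\sum_ks_k\gamma_k(x)\langle a_k,\psi(x_{[k]}/s_k)\rangle .$$
The gate $\gamma_k$ equals $c_{v0}\chi(q_{v0})$ for the switch key of $v$. It equals $c_{v1}\chi(q_{v1})$ for the output key of an internal node $v$, and $c_v$ for a leaf. In each case, for $k\ge2$, it contains the factor $\chi(u_{k-1})$.

Draw $(\zeta_{ik})_{i\le n}\sim\mathcal N(0,\Sigma\otimes I_m)$, independently over $k$ and independently of the keys. Give agent $i$ the potential
$$U_i=\beta\big(w_iF^0-\mathcal L[a_i]\big),\qquad a_{ik}=w_i\theta_k+s_k\zeta_{ik}.$$
By (19), $\sum_iU_i=U$. We call $a_{ik}$ agent $i$'s *clue* for key $k$.

To check Assumption 4, put $\zeta_k=\sum_i\lambda_i\zeta_{ik}\sim\mathcal N(0,\|\lambda\|_\Sigma^2I_m)$. Then
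$$\sum_i\lambda_iU_i=\beta\big(\langle\lambda,w\rangle F-\mathcal L[(s_k\zeta_k)_k]\big).$$
The noise term obeys the same convex-combination recursion as (20). If $\max_k\|\zeta_k\|\le1$, induction bounds its value, gradient and Hessian at height $j$ by $C4^j$, $C2^j$ and $C(j+1)$. With probability at least $1-e^{-s^2/2}$,
$$\max_k\|\zeta_k\|\le\big(\sqrt m+\sqrt{2\log K}+s\big)\|\lambda\|_\Sigma .$$
So (6) holds, conditionally on $U$ and for all $x,y$ simultaneously, with constant $L'=C\beta J\sqrt m$.

Our choice of $J$ gives $\beta\mu/10\ge L'/\kappa$. Also $\kappa\|\nabla U(0)\|^2/L'\le Cd\kappa^4$ by (21). After a rescaling of $x$ that turns $L'$ into $L$, the instance is admissible. We suppress this rescaling.

**Step 4: finding a key requires a large ball.** Count agent 1's output as one more query. A query at $x$ *hits* $k$ if $u_k(x)\ge0.6$. The *cone* of $(o,t)$ consists of all queries by agents $i$ at times $t'\le t-\mathrm{dist}(i,o)$. These queries are determined by the algorithm's randomness and the answers within the cone.

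Fix $(o,t)$, an index $k\ge2$, and a set $B$ that is empty or has $\sigma(B)>1/s_k$. Consider the event

> the cone contains a hit of $k$, and all its hits of $k-1$ are made by agents in $B$.

We show that its probability is at most $2(Q+1)e^{-0.09m}$.

Condition on the algorithm's randomness, and on the keys and noise of all indices other than $k$. Simulate the first $Q+1$ queries of the cone with a modified oracle. This oracle replaces $\chi(u_k)$ and $\varphi(u_k)$ by zero, and replaces $a_{ik}$ by zero for $i\notin B$. The simulated queries are functions of $(a_{ik})_{i\in B}$ alone. Since $\gamma_k$ contains $\chi(u_{k-1})$, on the event above the real and simulated queries agree up to and including the first hit of $k$.

Suppose $B\neq\emptyset$. If $\lambda$ is supported on $B$ and $\langle\lambda,w\rangle=1$, then (19) gives
$$\|\lambda\|_\Sigma=\|\mathbf 1-\lambda\|_\Gamma>1/s_k.$$
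By homogeneity, $|\langle\lambda,w\rangle|\le s_k\|\lambda\|_\Sigma$ for all $\lambda$ supported on $B$. Hence $w_B=s_k\Sigma_{BB}^{1/2}b$ for some $\|b\|\le1$. Jointly with $\theta_k$, the clues in $B$ are therefore distributed as
$$s_k\Sigma_{BB}^{1/2}\big(b\,\theta_k^\top+Z\big),$$
where $Z$ is an independent standard Gaussian matrix.

The likelihood ratio of $b\theta_k^\top+Z$ against $Z$ has second moment $e^{\|b\|^2}\le e$. A query independent of $\theta_k$ hits $k$ with probability at most $e^{-0.18m}$, by the spherical cap bound. By Cauchy–Schwarz, each simulated query hits $k$ with probability at most $2e^{-0.09m}$. For $B=\emptyset$ the cap bound applies directly. Summing over the queries proves the estimate.

Take a union bound over $o,t,k$ and over those $B$ that are empty or are balls about $o$. By the choice of $m$, with probability at least $0.9$ none of these events occurs. Agent 1's output hits $K$ with probability at least $0.9-1/3$. Fix an outcome on which both statements hold.

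**Step 5: counting rounds.** Put $(o_K,t_K)=(1,R)$. Suppose the cone of $(o_k,t_k)$ contains a hit of $k\ge2$. By the case $B=\emptyset$, it contains a hit of $k-1$. Let $(o_{k-1},t_{k-1})$ be the agent and time of an earliest one. All hits of $k-1$ in the cone are then made within $B(o_k,t_k-t_{k-1})$. By Step 4 this ball has $\sigma\le1/s_k$, so
$$t_k-t_{k-1}\ge\max\big\{\mathrm{dist}(o_{k-1},o_k),\ r_{j(k)}(o_k)\big\}.\tag{23}$$

Let $v$ have height $j\ge1$. The indices of its subtree form an interval $[k',k'']$. Put $R_v=t_{k''}-t_{k'}$. The index $k_v$ of its switch key lies in $(k',k'']$. The function $r_j$ is 1-Lipschitz on the graph, so (23) gives, for every $k\in[k',k'']$,
$$r_j(o_k)\le r_j(o_{k_v})+\mathrm{dist}(o_k,o_{k_v})\le2R_v .$$

The $R_v$ at a given height sum to at most $R$, and each such subtree has $2^j$ leaves. Summing over the $2^J$ leaf indices gives
$$\sum_{k\text{ leaf}}\ \sum_{j=1}^J2^{-j}r_j(o_k)\le2JR .$$
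Some agent $o$ therefore has $\sum_{j\le J}2^{-j}r_j(o)\le2JR\,2^{-J}$. The levels $j>J$ contribute at most $D2^{-J}$. By (2),
$$2^J\Phi\le2JR+D\le3JR .$$
Maximality of $J$ gives $2^J\ge c\kappa/(J^5\sqrt m)$, which proves (8). ∎

## Useful Lemmas

**Lemma 4** *Under Assumptions 1 and 3, $\mu_0=\mathcal N(0,I/(2L))$ satisfies $\mu_0\le e^\Delta\pi$.*

*Proof.* Let $f=\log(\mu_0/\pi)$ and $g=\nabla U(0)$. Then $\nabla f(0)=g$ and $-3LI\preceq\nabla^2f\preceq-LI$. So $\sup f\le f(0)+\|g\|^2/(2L)$ and $f(0)\le\mathbb E_{\mu_0}f+3d/4$. The LSI gives
$$\mathbb E_{\mu_0}f\le\mathbb E_{\mu_0}\|\nabla f\|^2/(2\rho)\le\|g\|^2/\rho+9\kappa d/2 .$$
Add the three bounds. ∎

**Lemma 5** *Let $Z$ be a continuous random vector field on $\mathbb R^d$ such that $\mathbb P(\|Z(x)-Z(y)\|>(2+s)a\|x-y\|)\le e^{-s^2/8}$ for all $x,y,s$. Let $\Lambda\ge1$ and $r/\eta\le e^{2\Lambda}$. With probability at least $1-2e^{-\Lambda}$,*
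$$\|Z(x)-Z(y)\|\le Ca\sqrt{d\Lambda}\,(\|x-y\|+\eta)\quad\text{whenever }\|x\|,\|y\|\le r .$$

*Proof.* Let $N_k$ be a $2^{-k}r$-net of the ball, of size at most $(3\cdot2^k)^d$. There are at most $e^{2d(k+3)}$ pairs in $N_k\cup N_{k+1}$. Apply the hypothesis to all of them with $s_k^2=8(2d(k+3)+k+\Lambda)$. The total failure probability over $k\ge0$ is at most $2e^{-\Lambda}$.

Let $k_0=\lceil3\Lambda\rceil$, so that $2^{-k_0}r\le\eta$. Chaining $x$ and $y$ through their nearest net points bounds the increment by
$$a(2+s_{k_0})(\|x-y\|+2\eta)+4a\sum_{k\ge k_0}(2+s_k)2^{-k}r ,$$
which has the stated size. ∎

**Lemma 6** *Let $\|\theta\|=1$, $u(z)=\langle\theta,\psi(z)\rangle$ and $a\ge500$. If $\|z-a\nabla u(z)\|<1/20$, then $u(z)>0.9$.*

*Proof.* Put $H=\sqrt{1+\|z\|^2}$ and $t=a/H^2$. The vector
$$(z-a\nabla u)/H=(1+tu)\psi-t\theta$$
has norm below $1/20$. Its component along $\theta$ is $u-t(1-u^2)$. If $u\le0.9$, this gives $u>-1/20$ and $t\le0.95/0.19=5$. Then $H^2\ge100$, so $\|\psi\|^2\ge0.99$. The orthogonal component therefore has norm at least $\frac34\sqrt{0.99-0.81}>1/20$, a contradiction. ∎

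The next lemma is a quantitative form, with a worse constant, of the low-temperature theorem of Chewi and Stromme (2024).

**Lemma 7** *Let $U\in C^2$ have the unique minimizer $0$, with $U(0)=0$, $\|\nabla^2U\|\le L$ and $\|\nabla U\|^2\ge2\mu U$. Suppose $\nabla^2U\succeq\mu I$ on $\mathcal B=\{\|x\|\le2r\}$, and $\mu^2r^2\ge20Ld$. Then $\pi\propto e^{-U}$ satisfies the LSI with constant $\mu/10$, and $\pi(\mathcal B)\ge0.9$.*

*Proof.* Write $\mathcal E(f)=\int\|\nabla f\|^2d\pi$ and $M=\mu r^2\ge20$. The PL inequality implies $U\ge\mu\|x\|^2/2$ (Chewi and Stromme, 2024, Proposition 6). So $\|\nabla U\|\ge\mu\|x\|$, and $\int e^{-U}\le Z_\mu:=\int e^{-\mu\|x\|^2/2}$.

Let $g$ vanish on $\{\|x\|\le r\}$, and put $\phi=g\sqrt\pi$. Integration by parts gives
$$\mathcal E(g)=\int\|\nabla\phi\|^2+\int\Big(\tfrac14\|\nabla U\|^2-\tfrac12\operatorname{tr}\nabla^2U\Big)\phi^2\ge\int\|\nabla\phi\|^2+\tfrac18\int\|\nabla U\|^2\phi^2 .$$
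For $\int\phi^2=1$, the Euclidean form of the Gaussian LSI reads
$$\int\phi^2\log\phi^2\le\frac2\mu\int\|\nabla\phi\|^2-d-\log Z_\mu .$$
Since $\log g^2=\log\phi^2+U+\log\int e^{-U}$, these bounds and the PL inequality yield
$$\mathrm{Ent}_\pi(g^2)\le\frac4\mu\,\mathcal E(g),\qquad\pi(g^2)\le\frac8{\mu M}\,\mathcal E(g).\tag{24}$$

Choose smooth radial $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$ and $\|\nabla\chi_1\|^2+\|\nabla\chi_2\|^2\le4/r^2$. Let $\chi_1$ equal one on $\{\|x\|\le r\}$ and zero outside $\mathcal B$. Taking $g=\chi_2$ in (24) gives $\pi(\mathcal B^c)\le32/M^2<0.1$.

By the Bakry–Émery criterion on a convex set, $\pi(\cdot\mid\mathcal B)$ satisfies the LSI and the Poincaré inequality with constant $\mu$. Let $f$ be smooth and bounded, with bounded gradient and mean zero on $\mathcal B$. Put $g_i=\chi_if$. Then $\int_{\mathcal B}f^2d\pi\le\mathcal E(f)/\mu$, and hence $\mathcal E(g_1)+\mathcal E(g_2)\le2\mathcal E(f)$. Also
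$$\mathrm{Ent}_\pi(g_1^2)\le\frac2\mu\,\mathcal E(g_1)+\pi(g_1^2)\log\frac1{\pi(\mathcal B)} .$$
Apply (24) to $g_2$ and use subadditivity of entropy. This gives $\mathrm{Ent}_\pi(f^2)\le9\mathcal E(f)/\mu$ and $\pi(f^2)\le2\mathcal E(f)/\mu$.

Rothaus's lemma states that $\mathrm{Ent}_\pi((f+a)^2)\le\mathrm{Ent}_\pi(f^2)+2\pi(f^2)$ for every constant $a$ (Bakry et al., 2014). The right side is at most $13\mathcal E(f)/\mu$, which proves the LSI. ∎

**Lemma 8** *The random split of Section 5.1 satisfies Assumption 4 with the matrix (9), conditionally on the dataset.*

*Proof.* Let $v_j$ be the gradient increment of data point $j$, so $\|v_j\|\le b:=L\|x-y\|/N$. Give each storage slot $t$ of agent $i$ the weight $c_t=\lambda_i-\langle\lambda,w\rangle$. Then $\sum_tc_t=0$ and $\|c\|=N\|\lambda\|_\Sigma$, where $\Sigma=\Gamma-ww^\top$. The vector in (6) equals
$$\langle\lambda,w\rangle\big(\nabla U(x)-\nabla U(y)\big)+S,\qquad S=\sum_tc_tv_{\varsigma(t)},$$
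where $\varsigma$ is a uniform permutation. We have
$$\mathbb E\|S\|^2=\frac{\|c\|^2}{N-1}\sum_j\|v_j-\bar v\|^2\le2b^2\|c\|^2.$$

Reveal the slots in decreasing order of $|c_t|$. Two choices for slot $t$ can be coupled by a transposition with a later slot, which changes $S$ by at most $4b|c_t|$. The Azuma–Hoeffding inequality gives
$$\mathbb P\big(\|S\|>(\sqrt2+s)\,b\|c\|\big)\le e^{-s^2/8}.$$
Finally, $|\langle\lambda,w\rangle|+(\sqrt2+s)\|\lambda\|_\Sigma\le(2+s)\|\lambda\|_\Gamma$. ∎
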